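\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{An inverse-free fixed-time stable dynamical system for generalized absolute value equations under a sharp sign condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

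\begin{document}
\maketitle

\begin{abstract}
An explicit inverse-free dynamical system is constructed for the generalized absolute value equation (GAVE) $Ax-B|x|=c$ with $A,B\in\R^{m\times n}$. It is globally fixed-time stable under a sign condition which replaces the assumption $\sigma_{\min}(A)>\|B\|$ of Li, Chen, Yu, Chen and Han, and its settling-time bound does not depend on $A$, $B$ or $c$. The condition holds whenever a square GAVE is uniquely solvable for all right-hand sides, and for every solvable linear complementarity problem with a row sufficient matrix. It allows unbounded and nonconvex solution sets. It is also sharp: if the solvable right-hand sides form a convex set and each of them admits some continuous fixed-time stable system, then the proposed system works for all of them. The forward-Euler discretization is shown to reach an error of explicit superlinear order in the time-step within the same settling time.
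\end{abstract}

\section{Introduction}\label{sec:intro}

Given $A,B\in\R^{m\times n}$ and $c\in\R^m$, the generalized absolute value equation (GAVE) asks for a vector $x\in\R^n$ with
\begin{equation}\label{eq:gave}
Ax-B|x|=c,
\end{equation}
the absolute value being taken componentwise. The case $m=n$, $B=I$ is the absolute value equation (AVE). The problem is NP-hard \cite{mang2007}, and convergence results for it rest on assumptions about the data. Much of its interest comes from the linear complementarity problem (LCP)
\begin{equation}\label{eq:lcp}
w=Mz+c\ge0,\quad z\ge0,\quad w^\top z=0,
\end{equation}
which the substitution $w=|x|+x$, $z=|x|-x$ turns into GAVE~\eqref{eq:gave} with $A=M+I$ and $B=M-I$.

Many dynamical systems have been designed for these equations. The exponentially stable network of Gao and Wang \cite{gawa2014} and the fixed-time network of Ju et al.\ \cite{jlhh2022} involve an inverse matrix. Chen et al.\ \cite{cyyh2021} remove the inverse for AVE, and Li et al.\ \cite{lyyh2023} obtain a model which is both inverse-free and fixed-time stable. Its settling time is reduced in \cite{jyfc2023,zlzh2024}. Yu et al.\ \cite{yzch2024} use delays to treat some AVEs with $\|A^{-1}\|>1$, with exponential convergence. The work closest to ours is that of Li, Chen, Yu, Chen and Han \cite{lcych2025}, who study
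\begin{equation}\label{eq:old}
\frac{\dd x}{\dd t}=-\tilde\rho(x)A^\top(Ax-B|x|-c),
\end{equation}
where the scalar gain $\tilde\rho$ is a function of the residual and is positive when the residual is nonzero. Their main result \cite[Theorem~3.4]{lcych2025} is global fixed-time stability under the assumption
\begin{equation}\label{eq:gap}
m=n\quad\text{and}\quad\sigma_{\min}(A)>\|B\|.
\end{equation}
Wei et al.\ \cite{wlcyh2025} carry this over to nested absolute values under a similar gap assumption. To our knowledge, no inverse-free fixed-time result in the literature covers all uniquely solvable GAVEs. Model~\eqref{eq:old} can be unstable on such an equation (Example~\ref{ex:unstable}).

Our aim is to find out how far \eqref{eq:gap} can be relaxed. The answer is the following condition:
\begin{equation}\label{eq:H}\tag{H}
\begin{gathered}
\text{for every $y\in\R^m$ with $c^\top y<0$ there is an index $i$ such that}\\
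-|(A^\top y)_i|<(B^\top y)_i\le|(A^\top y)_i|.
\end{gathered}
\end{equation}
We construct an autonomous inverse-free model on $\R^n$ and prove the following.
\begin{itemize}
\item Under \eqref{eq:H}, the model has a continuous right-hand side and unique trajectories, every solution of GAVE~\eqref{eq:gave} is a stable equilibrium, and every trajectory reaches a solution before a time chosen by the user (Theorem~\ref{thm:main}). This covers \eqref{eq:gap} and, more generally, unique solvability for all $c$. It also covers all solvable square equations with $\sigma_{\min}(A)=\|B\|$ and all solvable row sufficient LCPs, hence linear and convex quadratic programs with an optimal solution (Theorem~\ref{thm:classes}).
\item Suppose that the solvable right-hand sides form a convex set, as they do under \eqref{eq:gap}. If \eqref{eq:H} fails for one of them, then for some solvable right-hand side there is no continuous fixed-time stable system at all, with or without matrix inverses (Theorem~\ref{thm:converse}). For a single $c$ and arbitrary $A,B$, condition \eqref{eq:H} holds exactly when our model succeeds on every row-equivalent form of the equation (Theorem~\ref{thm:single}).
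\end{itemize}

The proof in \cite{lcych2025} uses the distance to the solution as a Lyapunov function, together with a global error bound. Neither is available under \eqref{eq:H}: the solution set may be nonconvex, and the residual may be constant and nonzero on a whole orthant (Example~\ref{ex:flat}). We therefore perturb the residual by a term proportional to its own size, and move each coordinate only when its slope exceeds a threshold. The main step, Lemma~\ref{lem:key}, shows that a trajectory which stalls or escapes to infinity produces a vector $y$ violating \eqref{eq:H}.

Several ingredients are classical. The perturbation is a bounded variant of Tikhonov regularization for complementarity problems \cite{faka1999}. The gain combines the two powers used in \cite{poly2012,gbgb2022,lcych2025} with the normalization in Polyak's step-size \cite{poly1969}; see \cite{czhx2026} for that step-size in GAVE and \cite{wu2026} for data-independent settling times in convex problems. Trajectory lengths are estimated by the usual {\L}ojasiewicz argument. The converse uses the Euler characteristic as a valuation \cite{barv2002}. For earlier work on the topology of solution sets, which concerns their connectedness, see \cite{jogo1998,hlad2023,sekd2026}.

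Section~\ref{sec:pre} discusses \eqref{eq:H} and prepares the basic inequalities. Section~\ref{sec:main} contains the model, its stability and the two converse theorems. The discretization is treated in Section~\ref{sec:euler}, examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\textbf{Notation.} The Euclidean and spectral norms are written $\|\cdot\|$, the smallest singular value is $\sigma_{\min}(\cdot)$, and $A_i$ is the $i$th column of $A$. Vector inequalities are componentwise. We put $\sign(0)=0$ and $\D(x)=\diag(\sign(x_1),\dots,\sign(x_n))$. For $\beta\ge0$, let $\soft(t,\beta)=\sign(t)\max\{|t|-\beta,0\}$. The indicator function of a set $S$ is $\one_S$, and $[\mathcal P]$ is $1$ if the statement $\mathcal P$ is true and $0$ otherwise. Throughout,
$$
F(x)=Ax-B|x|,\qquad r(x)=F(x)-c,\qquad L=1+\|A\|+\|B\|,
$$
and $\X=\X(c)$ is the solution set of GAVE~\eqref{eq:gave}. Note that $r$ is $L$-Lipschitz.

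\section{Preliminaries}\label{sec:pre}

We begin with the meaning and the scope of \eqref{eq:H}. For $y\in\R^m$, $p=A^\top y$ and $q=B^\top y$, we have
\begin{equation}\label{eq:phi}
y^\top F(x)=\sum_{i=1}^n\varphi_i(x_i),\qquad \varphi_i(t)=p_it-q_i|t|.
\end{equation}

\begin{definition}
The index $i$ is \emph{one-sided} for $y$ if $-|p_i|<q_i\le|p_i|$, or equivalently, if exactly one of $\varphi_i(1)$ and $\varphi_i(-1)$ is negative.
\end{definition}

Thus \eqref{eq:H} asks that every $y$ with $c^\top y<0$ have a one-sided index. If $i$ is not one-sided, then either $q_i\le-|p_i|$ and $\varphi_i\ge0$ everywhere, or $q_i>|p_i|$ and $\varphi_i(t)<0$ for all $t\ne0$.

\begin{theorem}\label{thm:classes}
Condition \eqref{eq:H} holds in each of the following cases.
\begin{itemize}
\item[{\rm(1)}] $A-BD$ has rank $m$ for every diagonal $D$ with $\|D\|\le1$, and $c$ is arbitrary.
\item[{\rm(2)}] $|A^\top y|\le|B^\top y|$ implies $|A^\top y|=|B^\top y|$, and GAVE~\eqref{eq:gave} is solvable.
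\end{itemize}
\end{theorem}
\begin{proof}
Let $y$ have no one-sided index, so that $|p|\le|q|$. We must show that $c^\top y\ge0$. In case (1), write $p=Dq$ with $D$ diagonal and $\|D\|\le1$. Then $(A-BD)^\top y=0$, so $y=0$. In case (2), $|p|=|q|$ excludes $q_i>|p_i|$. Hence all $\varphi_i$ are nonnegative, and $c^\top y=y^\top F(x)\ge0$ for $x\in\X$.
\end{proof}

\begin{remark}\label{rem:classes}
For $m=n$, the rank assumption in (1) is equivalent to unique solvability for every $c$ \cite[Theorem~3.2]{wush2021}, and it follows from \eqref{eq:gap}. The implication in (2) holds if $AA^\top-BB^\top$ is positive semidefinite, in particular if $m=n$ and $\sigma_{\min}(A)\ge\|B\|$. For LCP~\eqref{eq:lcp} we have $p_i^2-q_i^2=4y_i(M^\top y)_i$, so the implication says precisely that $M$ is row sufficient \cite{copv1989}.
\end{remark}

Next we define a merit function. The results in the rest of this section need no assumption on $A$, $B$ and $c$. Fix $\alpha>0$ with $\alpha\ge\max_i\|A_i\|$, and let
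$$
h(x)=\frac1{2n\alpha}\sum_{i=1}^n\frac{x_i}{1+|x_i|}\,A_i .
$$
Then $\|h(x)\|\le\frac12$, and $h$ is $\frac12$-Lipschitz because $\|A\|\le\sqrt n\,\alpha$. Omitting the argument $x$ on the right, put
\begin{equation}\label{eq:V}
V(x)=\frac{r^\top h+\sqrt{(r^\top h)^2+(1-\|h\|^2)\|r\|^2}}{1-\|h\|^2},\qquad y(x)=r+Vh .
\end{equation}

\begin{lemma}\label{lem:V}
The function $v\mapsto v-\|r(x)+vh(x)\|$ has all its difference quotients in $[\frac12,\frac32]$, and its unique zero is $V(x)$. Hence
\begin{equation}\label{eq:Vr}
\|y(x)\|=V(x),\qquad \tfrac23\|r(x)\|\le V(x)\le2\|r(x)\|.
\end{equation}
Moreover, $V$ is continuous on $\R^n$ and locally Lipschitz on $\R^n\setminus\X$.
\end{lemma}
\begin{proof}
The bounds on the quotients follow from $\|h\|\le\frac12$. Formula \eqref{eq:V} gives the nonnegative root of $v^2=\|r+vh\|^2$. The value of the function at $v=0$ is $-\|r\|$, which yields \eqref{eq:Vr}. Finally, $V$ is a continuous function of $(r,h)$, smooth where $r\ne0$.
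\end{proof}

From now on, at a point $x$, we write $y=y(x)$, $p=A^\top y$, $q=B^\top y$ and
\begin{equation}\label{eq:eab}
e_i=\frac{V}{2n\alpha(1+|x_i|)^2},\qquad b_i=p_i-\sign(x_i)q_i,\qquad a_i=b_i+e_ip_i .
\end{equation}
For $x_i\ne0$, let $\beta_i=V^2/(4n|x_i|)$. The direction used by our model is
\begin{equation}\label{eq:g}
g(x)=\frac{s+\ell}2,\qquad s_i=\soft\Big(\big(1+\tfrac12e_i\big)p_i,\ |q_i|\Big),\qquad
\ell_i=\begin{cases}\soft(b_i,\beta_i),&x_i\ne0,\\0,&x_i=0.\end{cases}
\end{equation}
Clearly $g=0$ on $\X$. With $E=\diag(e_1,\dots,e_n)$, the inequalities $\|A\|\le\sqrt n\,\alpha$, $|p_i|\le\alpha V$ and $(1+|x_i|)^2\ge4|x_i|$ give
\begin{equation}\label{eq:ep}
\|Ep\|\le\tfrac12V^2,\qquad e_i|p_i|\le\tfrac12\beta_i\quad(x_i\ne0).
\end{equation}

The vector $a$ plays the role of the gradient of $\frac12V^2$. Indeed, along a $C^1$ curve in $\R^n\setminus\X$, the functions $V$ and $y$ are locally Lipschitz, and $|x|'=\D(x)x'$ almost everywhere. Differentiating $y=r+Vh$ and using $y^\top y'=VV'$, we obtain, almost everywhere,
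\begin{equation}\label{eq:chain}
y'=\big(A+AE-B\D(x)\big)x'+V'h,\qquad (V-y^\top h)V'=a^\top x',
\end{equation}
where $\frac12V\le V-y^\top h\le\frac32V$. The next theorem shows that $-g$ is a descent direction in each coordinate separately.

\begin{theorem}\label{thm:descent}
Let $x\notin\X$. For every $i$ we have $|s_i|+|\ell_i|=2|g_i|$, and
\begin{equation}\label{eq:coord}
\sign(g_i)\,a_i\ge|g_i|+\tfrac12e_i|p_i|\qquad\text{if }g_i\ne0 .
\end{equation}
If $\ell_i=0$, then \eqref{eq:coord} remains true when $\sign(x_i)$ is replaced in $a_i$ by any $d\in[-1,1]$. If $\ell_i\ne0$, then
\begin{equation}\label{eq:toll}
|a_i|\ge\frac{V^2}{8n|x_i|}\qquad\text{and}\qquad|x_i|>\frac V{4nL}.
\end{equation}
In particular,
\begin{equation}\label{eq:ag}
\|g\|^2\le\sum_{i=1}^n|a_i||g_i|=a^\top g,\qquad\|g\|\le(L-1)V+\tfrac12V^2 .
\end{equation}
\end{theorem}
\begin{proof}
If $s_i\ne0$, then for every $d\in[-1,1]$,
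$$
\sign(s_i)\big((1+e_i)p_i-dq_i\big)\ge(1+e_i)|p_i|-|q_i|=|s_i|+\tfrac12e_i|p_i| .
$$
If $\ell_i\ne0$, then \eqref{eq:ep} gives
$$
\sign(\ell_i)\,a_i\ge|b_i|-e_i|p_i|\ge|\ell_i|+\tfrac12\beta_i\ge|\ell_i|+e_i|p_i| .
$$
So each of $s_i$ and $\ell_i$ is zero or has the sign of $a_i$. Since $|g_i|\le\max\{|s_i|,|\ell_i|\}$, this proves all claims up to and including the first inequality of \eqref{eq:toll}. The second follows from $\beta_i<|b_i|\le LV$. Finally, \eqref{eq:ag} follows from \eqref{eq:coord} and $\|g\|\le\|a\|\le\|b\|+\|Ep\|$.
\end{proof}

\begin{corollary}\label{cor:lip}
The function $g$ is locally Lipschitz on $\R^n\setminus\X$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:V}, only $\ell_i$ near a point with $x_i=0$ needs attention. There it vanishes identically, by the second inequality of \eqref{eq:toll}.
\end{proof}

The following lemma describes sequences on which $g$ is small. The sequences may be unbounded.

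\begin{lemma}\label{lem:seq}
Let $x^k\notin\X$ and $V_k=V(x^k)$. Suppose that $V_k\to\bar V\in[0,\infty)$, $g(x^k)/V_k\to0$ and $y(x^k)/V_k\to w$. Then $\bar V>0$ and $c^\top w<0$.
\end{lemma}
\begin{proof}
Pass to a subsequence on which $\D(x^k)=D$ is constant and $|x_i^k|/V_k\to t_i\in[0,\infty]$ for every $i$. Put
$$
\zeta=(A-BD)^\top w=\lim_k b(x^k)/V_k .
$$
If $t_i>0$, then $|b_i|\le|\ell_i|+\beta_i\le2|g_i|+\beta_i$ yields $|\zeta_i|\le1/(4nt_i)$. In particular, $\zeta_i=0$ when $t_i=\infty$. In all cases, therefore, $\limsup_k|\zeta_ix_i^k|/V_k\le1/(4n)$, and so $\limsup_k|\zeta^\top x^k|/V_k\le\frac14$. By the definition of $y$,
$$
\frac{-c^\top w}{V_k}=\frac{w^\top y(x^k)}{V_k}-w^\top h(x^k)-\frac{\zeta^\top x^k}{V_k}.
$$
Since $\|w\|=1$, the first term on the right tends to $1$, and the second has modulus at most $\frac12$. Thus $\frac18\le-c^\top w/V_k\le2$ for large $k$, and both assertions follow.
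\end{proof}

\begin{corollary}\label{cor:local}
There are $\delta,\sigma\in(0,1]$ such that $\|g(x)\|\ge\sigma V(x)$ whenever $V(x)\le\delta$.
\end{corollary}
\begin{proof}
Otherwise there are $x^k\notin\X$ with $V_k\to0$ and $g(x^k)/V_k\to0$. A subsequence on which the unit vectors $y(x^k)/V_k$ converge contradicts Lemma~\ref{lem:seq}.
\end{proof}

We now fix the notion of stability for an autonomous system
\begin{equation}\label{eq:ode}
\frac{\dd x}{\dd t}=f(x),\qquad f:\R^n\to\R^n .
\end{equation}

\begin{definition}\label{def:fx}
A nonempty set $S\subseteq\R^n$ is \emph{globally fixed-time stable} for \eqref{eq:ode} if
\begin{itemize}
\item[(i)] $f$ is continuous, and for each $x_0$ there is a unique forward solution $x(t;x_0)$, defined for all $t\ge0$;
\item[(ii)] every point of $S$ is a Lyapunov stable equilibrium;
\item[(iii)] there is a $T<\infty$ such that $x(T;x_0)\in S$ for all $x_0\in\R^n$.
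\end{itemize}
The settling time is $T(x_0)=\inf\{t\ge0:x(t;x_0)\in S\}$.
\end{definition}

For a single point this is the notion of \cite{poly2012} used in \cite{lcych2025}. For a set it is the fixed-time version of finite-time semistability \cite{huhb2008}. Under (i), the solution $x(t;x_0)$ is continuous in $(t,x_0)$; see \cite[Chapter~II, Theorem~3.2]{hart1964}. For the converse results we need one more standard fact.

\begin{lemma}[{\cite[Section~I.7]{barv2002}}]\label{lem:chi}
On the linear span of the indicator functions of closed convex polyhedra in a Euclidean space, there is a linear functional $\chi$ with $\chi(\one_P)=1$ for every nonempty closed convex polyhedron $P$, bounded or not.
\end{lemma}

If $S$ is a finite union of such polyhedra, then $\chi(\one_S)$ is the alternating sum of the Betti numbers of $S$. Indeed, the two quantities agree on polyhedra and both obey inclusion--exclusion, the second by the Mayer--Vietoris sequence. In particular, $\chi(\one_S)=1$ if $S$ is contractible.

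\section{Fixed-time stable dynamical system for solving GAVE~\eqref{eq:gave} under \eqref{eq:H}}\label{sec:main}

Choose $\rho_1,\rho_2>0$ and $0<\lambda_1<1<\lambda_2$, and let
$$
\Theta(v)=\rho_1v^{\lambda_1}+\rho_2v^{\lambda_2},\qquad\Phi(v)=\int_0^v\frac{\dd u}{\Theta(u)} .
$$
With $V$ from \eqref{eq:V} and $g$ from \eqref{eq:g}, our model is
\begin{equation}\label{eq:model}
\frac{\dd x}{\dd t}=-\rho(x)g(x),\qquad
\rho(x)=\begin{cases}\dfrac{3V(x)\,\Theta(V(x))}{2\|g(x)\|^2},&g(x)\ne0,\\[2mm]0,&g(x)=0.\end{cases}
\end{equation}
One evaluation takes five matrix--vector products with $A$, $B$ and their transposes, and $O(m+n)$ further operations. No singular value has to be known.

We first study the same field without the gain,
\begin{equation}\label{eq:aux}
x'=\frac{\dd x}{\dd\tau}=-g(x)\qquad\text{on }\R^n\setminus\X .
\end{equation}
By Corollary~\ref{cor:lip}, each $x_0\notin\X$ gives a unique maximal solution, on an interval $[0,\tau_*)$. By \eqref{eq:chain} and \eqref{eq:ag}, $V$ is nonincreasing along it, and
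\begin{equation}\label{eq:diss}
\|g\|^2\le\sum_{i=1}^n|a_i||g_i|\le-\tfrac32VV'\qquad\text{almost everywhere}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $x(\tau)$ be a maximal solution of \eqref{eq:aux}, and suppose that $\bar V=\lim_{\tau\to\tau_*}V(x(\tau))$ is positive. Then $y(x(\tau))$ converges to a vector $\bar y$ which satisfies $c^\top\bar y<0$ and has no one-sided index.
\end{lemma}
\begin{proof}
The speed is bounded by \eqref{eq:ag}. If $\tau_*$ were finite, $x(\tau)$ would converge to a point where $V=\bar V>0$, and the solution could be continued. So $\tau_*=\infty$.

\emph{Step 1: $y$ converges.} Let $\bar y$ be a cluster point of $y$ as $\tau\to\infty$. Then $\|\bar y\|=\bar V$. Put $\bar p=A^\top\bar y$ and $\bar q=B^\top\bar y$. There is an $\varepsilon>0$ such that $\|y-\bar y\|\le\varepsilon$ implies
\begin{equation}\label{eq:compare}
|\bar p_i-d\bar q_i|\le2|p_i-dq_i|\qquad\text{for all $i$ and all }d\in\{-1,0,1\}.
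\end{equation}
Indeed, each of these finitely many inequalities is trivial if its left side is zero, and follows from continuity otherwise. Let $\bar a_i=(1+e_i)\bar p_i-\sign(x_i)\bar q_i$. If $\|y-\bar y\|\le\varepsilon$ and $g_i\ne0$, then \eqref{eq:compare} and \eqref{eq:coord} give
$$
|\bar a_i|\le2|b_i|+2e_i|p_i|\le2|a_i|+4e_i|p_i|\le10|a_i| .
$$
By \eqref{eq:chain} and \eqref{eq:diss}, for almost every $\tau$ with $\|y-\bar y\|\le\varepsilon$,
$$
|\bar y^\top y'|=\Big|-\sum_{i=1}^n\bar a_ig_i+V'\,\bar y^\top h\Big|\le-15VV'-\tfrac12\bar VV'\le-16VV',
$$
and hence $(\|y-\bar y\|^2)'=2VV'-2\bar y^\top y'\le-30VV'$. Thus
$$
G(\tau)=\|y-\bar y\|^2+15(V^2-\bar V^2)
$$
is nonincreasing as long as $\|y-\bar y\|\le\varepsilon$. We have $G\ge\|y-\bar y\|^2$ and $\liminf_{\tau\to\infty}G=0$. Once $G<\varepsilon^2$, the vector $y$ can no longer leave the $\varepsilon$-ball, and $G$ is nonincreasing from then on. Therefore $G\to0$ and $y\to\bar y$.

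\emph{Step 2: $c^\top\bar y<0$.} By \eqref{eq:diss}, $\|g\|^2$ is integrable on $[0,\infty)$. Choose $\tau_k\to\infty$ with $g(x(\tau_k))\to0$, and apply Lemma~\ref{lem:seq} with $w=\bar y/\bar V$.

\emph{Step 3: $\bar y$ has no one-sided index.} Suppose that $-|\bar p_i|<\bar q_i\le|\bar p_i|$, so that $\bar p_i\ne0$. Changing the signs of both $x_i$ and $A_i$ leaves $V$, $y$ and $q$ unchanged and reverses $p_i$ and $g_i$. We may therefore assume that $\bar p_i>0$. For all large $\tau$,
\begin{equation}\label{eq:spos}
s_i=\max\{p_i-|q_i|+\tfrac12e_ip_i,\ 0\}\ge0 .
\end{equation}
Along $\tau_k$, both $s_i$ and $\ell_i$ tend to zero by Theorem~\ref{thm:descent}. As $|\bar q_i|\le\bar p_i$, \eqref{eq:spos} forces $|\bar q_i|=\bar p_i$ and $e_i\to0$ along $\tau_k$. Since $\bar q_i>-\bar p_i$ and $V\ge\bar V$, this means
$$
\bar q_i=\bar p_i\qquad\text{and}\qquad|x_i(\tau_k)|\to\infty .
$$
If $x_i(\tau_k)\to-\infty$ on a subsequence, then $b_i\to2\bar p_i$ and $\beta_i\to0$ on it, contrary to $\ell_i\to0$. Hence $x_i(\tau_k)\to+\infty$.

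On the other hand, let $\tau$ be large, $x_i>0$ and $x_i'>0$. Then $g_i<0$, so $\ell_i\ne0$ by \eqref{eq:spos}, and \eqref{eq:toll} gives $x_i'/x_i\le8n|a_i||g_i|/\bar V^2$. Consequently,
$$
\big(\log\max\{x_i,1\}\big)'\le\frac{8n}{\bar V^2}\,|a_i||g_i|
$$
for almost all large $\tau$. The right side is integrable by \eqref{eq:diss}. So $x_i$ is bounded above, a contradiction.
\end{proof}

\begin{theorem}\label{thm:equi}
Suppose that \eqref{eq:H} holds. Then $\X$ is nonempty and is the set of equilibrium points of \eqref{eq:model}. Every maximal solution of \eqref{eq:aux} converges to a point of $\X$. If it starts at $x_0$ with $V(x_0)\le\delta$, then its length is at most $3V(x_0)/(2\sigma)$, with $\delta$ and $\sigma$ from Corollary~\ref{cor:local}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:key} and \eqref{eq:H}, $V\to0$ along every maximal solution of \eqref{eq:aux}. No such solution is constant, so $g\ne0$ outside $\X$. This identifies the equilibrium points. When $V\le\delta$, Corollary~\ref{cor:local} and \eqref{eq:diss} give
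$$
\|x'\|=\|g\|\le\frac{\|g\|^2}{\sigma V}\le-\frac3{2\sigma}V' .
$$
This proves the length bound. It also shows that every maximal solution has a limit, at which $V=0$. In particular, $\X\ne\emptyset$.
\end{proof}

\begin{theorem}\label{thm:cont}
Suppose that \eqref{eq:H} holds. Then the right-hand side of \eqref{eq:model} is continuous on $\R^n$ and locally Lipschitz on $\R^n\setminus\X$.
\end{theorem}
\begin{proof}
Outside $\X$, the functions $V$ and $g$ are locally Lipschitz and nonzero. Continuity at the points of $\X$ follows from Corollary~\ref{cor:local}, which gives
\begin{equation}\label{eq:speed}
\|\rho(x)g(x)\|\le\frac3{2\sigma}\,\Theta(V(x))\qquad\text{if }V(x)\le\delta .\qedhere
\end{equation}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A,B\in\R^{m\times n}$ and $c\in\R^m$ satisfy \eqref{eq:H}. Then the solution set $\X$ of GAVE~\eqref{eq:gave} is nonempty and globally fixed-time stable for \eqref{eq:model}. For all $x_0\in\R^n$,
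\begin{equation}\label{eq:Tmax}
T(x_0)\le\Phi(V(x_0))<T_{\max}=\frac{\pi}{(\lambda_2-\lambda_1)\,\rho_1^{1-\nu}\rho_2^{\nu}\,\sin(\pi\nu)},\qquad\nu=\frac{1-\lambda_1}{\lambda_2-\lambda_1}.
\end{equation}
\end{theorem}
\begin{proof}
Let $x_0\notin\X$, and let $\tilde x(\tau)$ be the maximal solution of \eqref{eq:aux} from $x_0$. It converges to some $x_*\in\X$ by Theorem~\ref{thm:equi}. Define the strictly increasing $C^1$ function $t(\tau)=\int_0^\tau\rho(\tilde x(u))^{-1}\dd u$. By \eqref{eq:diss},
$$
t'=\frac{2\|g\|^2}{3V\Theta(V)}\le-\frac{V'}{\Theta(V)}\qquad\text{almost everywhere},
$$
so $T_0=\lim_{\tau\to\tau_*}t(\tau)\le\Phi(V(x_0))$. Put $x(t(\tau))=\tilde x(\tau)$, and $x(t)=x_*$ for $t\ge T_0$. The right-hand side of \eqref{eq:model} is continuous and vanishes at $x_*$, so this is a $C^1$ solution on $[0,\infty)$. For $x_0\in\X$ we take the constant solution.

Outside $\X$, solutions are unique by Theorem~\ref{thm:cont}. By \eqref{eq:chain} and \eqref{eq:ag}, $V$ is nonincreasing on every time interval which a solution spends outside $\X$. Since $V$ is continuous and vanishes exactly on $\X$, no solution can leave $\X$. This proves forward uniqueness and the first inequality in \eqref{eq:Tmax}. The substitution $z=(\rho_2/\rho_1)u^{\lambda_2-\lambda_1}$ gives
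$$
\Phi(\infty)=\frac{(\rho_1/\rho_2)^\nu}{\rho_1(\lambda_2-\lambda_1)}\int_0^\infty\frac{z^{\nu-1}}{1+z}\,\dd z=T_{\max};
$$
this evaluation is also used in \cite{agjsd2019}.

It remains to prove Lyapunov stability. Let $\bar x\in\X$ and $\|x_0-\bar x\|\le\delta/(2L)$. Then $V(x_0)\le2L\|x_0-\bar x\|\le\delta$ by \eqref{eq:Vr}. The length bound in Theorem~\ref{thm:equi} yields
$$
\|x(t;x_0)-\bar x\|\le\Big(1+\frac{3L}\sigma\Big)\|x_0-\bar x\|\qquad\text{for all }t\ge0.\qedhere
$$
\end{proof}

\begin{corollary}\label{cor:gamma}
Let $\xi>1$ and $\gamma>0$. Take $\lambda_1=1-\frac1\xi$, $\lambda_2=1+\frac1\xi$ and $\rho_1=\rho_2=\frac{\pi\xi\gamma}2$. Then $T(x_0)<\frac1\gamma$ for every $x_0$ and all data $A,B,c$ satisfying \eqref{eq:H}.
\end{corollary}
\begin{proof}
Here $\nu=\frac12$ and $\lambda_2-\lambda_1=\frac2\xi$ in \eqref{eq:Tmax}.
\end{proof}

\begin{remark}\label{rem:speed}
The bound \eqref{eq:Tmax} is free of the data because the gain is normalized. Ill-conditioning shows up in the speed, so a fair comparison with \cite{lcych2025} should keep the speed bounded. Let $m=n$ and suppose that
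$$
\mu=\min\{\sigma_{\min}(A-BD):D\text{ diagonal},\ \|D\|\le1\}>0 .
$$
Then $2\|g\|\ge\|s\|\ge\min_D\|p-Dq\|\ge\mu V$ everywhere. If the gain in \eqref{eq:model} is multiplied by $\mu$, the speed is at most $3\Theta(2\|r\|)$ and the settling time is below $T_{\max}/\mu$. Under \eqref{eq:gap} we have $\mu\ge\Delta=\sigma_{\min}(A)-\|B\|$, so this time is $O(\Delta^{-1})$. With $A$ and the parameters fixed, the bound in \cite[Theorem~3.4]{lcych2025} has order $\Delta^{-1-\lambda_2}$ as $\Delta\to0$.
\end{remark}

The remaining two theorems show that \eqref{eq:H} is sharp. In the first, the competing field $f$ may depend on $A$, $B$ and $c$ in any way.

\begin{theorem}\label{thm:converse}
Let $A,B\in\R^{m\times n}$, and suppose that the set $\mathcal R=F(\R^n)$ of solvable right-hand sides is convex. The following statements are equivalent.
\begin{itemize}
\item[{\rm(1)}] Condition \eqref{eq:H} holds for every $c\in\mathcal R$.
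\item[{\rm(2)}] For every $c\in\mathcal R$, the set $\X(c)$ is globally fixed-time stable for \eqref{eq:model}.
\item[{\rm(3)}] For every $c\in\mathcal R$, the set $\X(c)$ is globally fixed-time stable for some system \eqref{eq:ode}.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is clear. Assume (3). For $c\in\mathcal R$, the map $x_0\mapsto x(T;x_0)$ is a retraction of $\R^n$ onto $\X(c)$. Hence $\X(c)$ is contractible.

For $d\in\{-1,0,1\}^n$, let $O_d=\{\diag(d)z:z\ge0\}$ and $\omega_d=(-1)^{\#\{i:\,d_i=0\}}$. Multiplying the identities $1=\one_{[0,\infty)}+\one_{(-\infty,0]}-\one_{\{0\}}$ over the coordinates, we get
\begin{equation}\label{eq:incl}
\sum_d\omega_d\one_{O_d}=1\quad\text{on }\R^n,\qquad\sum_d\omega_d=1 .
\end{equation}
The map $F$ is linear on $O_d$. So $\X(c)\cap O_d$ is a polyhedron, and it is nonempty exactly when $c$ lies in the polyhedral cone $F(O_d)$. Multiply the first identity in \eqref{eq:incl} by $\one_{\X(c)}$ and apply Lemma~\ref{lem:chi}. This gives
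\begin{equation}\label{eq:cones}
\sum_d\omega_d\one_{F(O_d)}(c)=\chi(\one_{\X(c)})=\one_{\mathcal R}(c)\qquad\text{for all }c\in\R^m .
\end{equation}
Being convex, $\mathcal R$ is the polyhedral cone generated by the vectors $\pm A_i-B_i$.

Now let $c^\top y<0$ for some $c\in\mathcal R$. The half-space $N=\{z:y^\top z\le-1\}$ then meets $\mathcal R$. Multiplying \eqref{eq:cones} by $\one_N$ and applying $\chi$ in $\R^m$, we find
$$
\sum_d\omega_d\,[F(O_d)\cap N\ne\emptyset]=1 .
$$
By \eqref{eq:phi}, $F(O_d)$ misses $N$ exactly when $\varphi_i(d_i)\ge0$ for all $i$. Subtracting the last identity from $\sum_d\omega_d=1$, we obtain
$$
0=\sum_d\omega_d\prod_{i=1}^n[\varphi_i(d_i)\ge0]=\prod_{i=1}^n\Big([\varphi_i(1)\ge0]+[\varphi_i(-1)\ge0]-1\Big).
$$
So one factor vanishes, and its index is one-sided for $y$. This proves (1).
\end{proof}

Taking $\mathcal R=\R^m$ identifies the exact replacement for \eqref{eq:gap} in a statement that is to hold for all right-hand sides, as \cite[Theorem~3.4]{lcych2025} does.

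\begin{corollary}\label{cor:all}
A system \eqref{eq:ode} with $\X(c)$ globally fixed-time stable exists for each $c\in\R^m$ if and only if every $y\ne0$ has a one-sided index. In that case \eqref{eq:model} is such a system.
\end{corollary}

The second converse concerns a single equation and needs no convexity.

\begin{theorem}\label{thm:single}
Let $A,B\in\R^{m\times n}$ and $c\in\R^m$. Then \eqref{eq:H} holds if and only if, for every nonsingular $W\in\R^{m\times m}$, the set $\X$ is globally fixed-time stable for the model \eqref{eq:model} built from $(WA,WB,Wc)$.
\end{theorem}
\begin{proof}
Neither \eqref{eq:H} nor $\X$ changes when the data are multiplied by $W$, so one direction follows from Theorem~\ref{thm:main}.

For the other, suppose that all these models are globally fixed-time stable, and that a unit vector $y$ with $c^\top y<0$ has no one-sided index. With the notation of \eqref{eq:phi}, let
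$$
J=\{i:q_i>|p_i|\},\qquad U=\{x:y^\top F(x)<0\}.
$$
Since $\varphi_i\ge0$ for $i\notin J$, every $x\in U$ has $x_J\ne0$. As $\emptyset\ne\X\subseteq U$, the set $J$ is nonempty. Let $\mathbb S$ be the sphere of unit vectors supported on $J$. Then $\mathbb S\subseteq U$, and for $u\in\mathbb S$ the positive multiple
$$
\iota(u)=\frac{c^\top y}{y^\top F(u)}\,u
$$
satisfies $y^\top r(\iota(u))=0$. Choose $\varepsilon>0$ with $3\varepsilon\max_{u\in\mathbb S}\|r(\iota(u))\|<|c^\top y|$, and take $W=yy^\top+\varepsilon I$. The merit function of the corresponding model is nonincreasing along its trajectories, by \eqref{eq:chain} and \eqref{eq:ag}. So \eqref{eq:Vr} shows that $x=x(t;\iota(u))$ satisfies
$$
|y^\top r(x)|\le\|Wr(x)\|\le3\|Wr(\iota(u))\|=3\varepsilon\|r(\iota(u))\|<|c^\top y| .
$$
Hence these trajectories stay in $U$. Deform $\iota(u)$ first by $x(t;\iota(u))$ with $0\le t\le T$, and then by $x(T;\theta\iota(u))\in\X$ with $\theta$ decreasing from $1$ to $0$. This is a homotopy in $U$ from $\iota$ to a constant map. Composing it with $x\mapsto x_J/\|x_J\|$ contracts the sphere $\mathbb S$, which is impossible.
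\end{proof}

\section{Forward-Euler discrete-time approximation scheme}\label{sec:euler}

With a time-step $\eta>0$, the forward-Euler scheme for \eqref{eq:model} is
\begin{equation}\label{eq:euler}
x^{(k+1)}=x^{(k)}-\eta\rho(x^{(k)})g(x^{(k)}),\qquad k=0,1,2,\dots .
\end{equation}
For model \eqref{eq:old} under \eqref{eq:gap}, \cite[Theorem~4.1]{lcych2025} gives an error of at most $\epsilon$ after the settling time when $\eta$ is small enough, without a rate relating $\epsilon$ to $\eta$. We obtain such a rate under \eqref{eq:H}. Let $\delta$ and $\sigma$ be as in Corollary~\ref{cor:local}, and put
$$
\delta_1=\min\{\delta,\sigma/4\},\qquad\theta_1=\frac1{4nL^2}.
$$

\begin{lemma}\label{lem:step}
If $0<V(x)\le\delta_1$ and $0<\theta\le\theta_1$, then
$$
V(x-\theta g(x))\le V(x)-\frac{\theta\|g(x)\|^2}{3V(x)} .
$$
\end{lemma}
\begin{proof}
Put $x^+=x-\theta g$ and $z=r(x^+)-r(x)$. All other quantities are evaluated at $x$. By \eqref{eq:ag}, $\theta\|g\|\le\theta LV\le V/(4nL)$. So, by \eqref{eq:toll}, a coordinate with $\ell_i\ne0$ keeps its sign. We can thus write $|x_i^+|-|x_i|=-\theta d_ig_i$ with $d_i\in[-1,1]$, where $d_i=\sign(x_i)$ if $\ell_i\ne0$. Theorem~\ref{thm:descent} and \eqref{eq:ep} give
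$$
y^\top z=-\theta\sum_{i=1}^n(p_i-d_iq_i)g_i\le-\theta\|g\|^2+\tfrac12\theta V^2\|g\| .
$$
We also have $\|z\|\le L\theta\|g\|$ and $\|h(x^+)-h(x)\|\le\frac12\theta\|g\|$. Therefore
\begin{align*}
\|r(x^+)+Vh(x^+)\|&\le\|y+z\|+\tfrac12\theta V\|g\|
\le V+\frac{2y^\top z+\|z\|^2}{2V}+\tfrac12\theta V\|g\|\\
&\le V-\frac{\theta\|g\|^2}V\Big(1-\frac{L^2\theta}2-\frac{V^2}{\|g\|}\Big)\le V-\frac{\theta\|g\|^2}{2V},
\end{align*}
because $L^2\theta\le\frac14$ and $V^2/\|g\|\le V/\sigma\le\frac14$. By Lemma~\ref{lem:V}, the function $v\mapsto v-\|r(x^+)+vh(x^+)\|$ is increasing, is $\frac32$-Lipschitz and vanishes at $V(x^+)$. Its value at $V$ is at least $\theta\|g\|^2/(2V)$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:euler}
Suppose that \eqref{eq:H} holds. There is a constant $C$, independent of $x^{(0)}$ and $\eta$, with the following property. For every $x^{(0)}\in\R^n$ there is an $\eta_*>0$ such that, for all $\eta\in(0,\eta_*]$, the iterates \eqref{eq:euler} satisfy
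$$
\dist(x^{(k)},\X)\le C\eta^{1/(1-\lambda_1)}\qquad\text{for all }k\ge k_*=\lceil T_{\max}/\eta\rceil .
$$
\end{theorem}
\begin{proof}
Write $V_k=V(x^{(k)})$ and put
$$
v_\eta=\Big(\frac{3(\rho_1+\rho_2)\eta}{2\sigma^2\theta_1}\Big)^{1/(1-\lambda_1)} .
$$
Let $\eta$ be so small that $4v_\eta\le\delta_1$. If $v_\eta\le V_k\le\delta_1$, then Corollary~\ref{cor:local} gives
$$
\eta\rho(x^{(k)})\le\frac{3(\rho_1+\rho_2)\eta}{2\sigma^2}V_k^{\lambda_1-1}\le\theta_1,
$$
and Lemma~\ref{lem:step} yields
\begin{equation}\label{eq:dec}
V_{k+1}\le V_k-\tfrac\eta2\Theta(V_k),\qquad\text{hence}\qquad\Phi(V_{k+1})\le\Phi(V_k)-\tfrac\eta2 .
\end{equation}
If $V_k\le v_\eta$, then the step has length at most $\sigma\theta_1v_\eta$ by \eqref{eq:speed}, and \eqref{eq:Vr} gives $V_{k+1}\le3V_k+2L\sigma\theta_1v_\eta\le4v_\eta$. Together, the two cases show that the set $\{V\le4v_\eta\}$ is invariant under \eqref{eq:euler}.

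We show that this set is entered by step $k_*$. We may assume that $x^{(0)}\notin\X$. Let $T_0=T(x^{(0)})<T_{\max}$. Choose $\delta_2\in(0,\delta_1]$ with $2\Phi(\delta_2)<T_{\max}-T_0$, and then $t_1\in(0,T_0)$ with $V(x(t_1;x^{(0)}))<\delta_2$. On $[0,t_1]$ the trajectory is a compact subset of $\R^n\setminus\X$, where the field is locally Lipschitz. By the standard convergence theorem for Euler's method, $V_{k_1}\le\delta_2$ at $k_1=\lfloor t_1/\eta\rfloor$ for all small $\eta$. By \eqref{eq:dec}, at most $2\Phi(\delta_2)/\eta$ further steps start outside $\{V\le4v_\eta\}$. Since $k_1+2\Phi(\delta_2)/\eta<T_{\max}/\eta$, we have $V_k\le4v_\eta$ for all $k\ge k_*$. The length bound in Theorem~\ref{thm:equi} now gives $\dist(x^{(k)},\X)\le6v_\eta/\sigma$.
\end{proof}

\begin{remark}
With the parameters of Corollary~\ref{cor:gamma}, the error is $O(\eta^\xi)$ from step $\lceil1/(\eta\gamma)\rceil$ on. As in \cite{lcych2025}, the threshold $\eta_*$ depends on the initial point.
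\end{remark}

\section{Examples}\label{sec:ex}

The three examples below can be checked by hand. They show that the extension could not be obtained by a finer analysis of \eqref{eq:old}, and that \eqref{eq:H} goes beyond both cases of Theorem~\ref{thm:classes}.

\begin{example}\label{ex:unstable}
Let $\Pi$ be a $3\times3$ cyclic permutation matrix, and take $A=I+3\Pi$, $B=3\Pi$ and $c=[1,1,1]^\top$. For $D=\diag(d_1,d_2,d_3)$ with $\|D\|\le1$,
$$
\det(A-BD)=1+27(1-d_1)(1-d_2)(1-d_3)\ge1 .
$$
So $x_*=c$ is the only solution, and it is globally fixed-time stable for \eqref{eq:model}. Near $x_*$ we have $r(x)=x-x_*$, and the field of \eqref{eq:old} is a positive multiple of $-A^\top(x-x_*)$. The plane orthogonal to $c$ is invariant under $A^\top$, and $z^\top A^\top z=-\frac12\|z\|^2$ on it. Hence $x_*$ is unstable for \eqref{eq:old}, whatever its parameters.
\end{example}

\begin{example}\label{ex:flat}
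Let $A=[1,\,-1]$ and $B=[-1,\,1]$, so that the equation is
$$
(x_1+|x_1|)-(x_2+|x_2|)=c .
$$
The index $2$ is one-sided for $y>0$, and the index $1$ is one-sided for $y<0$. So Theorem~\ref{thm:main} applies for every $c$. For $c=2$, the solution set $\{x:x_1=1+\max\{x_2,0\}\}$ is unbounded and nonconvex, and $r=-2$ on the whole negative quadrant. A field which depends on $x$ only through $r(x)$ is constant on that quadrant. Its trajectories can stay there arbitrarily long, so no such field gives fixed-time stability.
\end{example}

\begin{example}\label{ex:beyond}
Consider LCP~\eqref{eq:lcp} with
$$
M=\begin{bmatrix}0&1&1\\-1&1&0\\0&0&1\end{bmatrix},\qquad M^\top y=[-y_2,\ y_1+y_2,\ y_1+y_3]^\top .
$$
For $y=[2,0,-1]^\top$, the products $y_i(M^\top y)_i$ are $0,0,-1$. So neither case of Theorem~\ref{thm:classes} applies. Here $\varphi_i(1)=2y_i$ and $\varphi_i(-1)=-2(M^\top y)_i$. A vector $y$ without a one-sided index therefore satisfies
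$$
y_1<0\iff y_2<0,\qquad y_2<0\iff y_1+y_2>0,\qquad y_3<0\iff y_1+y_3>0 .
$$
The first two equivalences force $y_1=y_2=0$, and the third then forces $y_3=0$. By Corollary~\ref{cor:all}, model \eqref{eq:model} solves this LCP in fixed time for every $c$.
\end{example}

\section{Conclusion}\label{sec:con}

Inverse-free fixed-time stability for GAVE~\eqref{eq:gave} requires neither a singular value gap, nor square matrices, nor a unique solution. The sign condition \eqref{eq:H} suffices for the explicit model \eqref{eq:model}, with a settling-time bound independent of the data and a forward-Euler error of order $\eta^{1/(1-\lambda_1)}$. Among the pairs $(A,B)$ whose solvable right-hand sides form a convex set, this model succeeds for all those right-hand sides whenever any continuous system does. Outside that class, another system may succeed on a particular equation which violates \eqref{eq:H}. We have not addressed the cost of verifying \eqref{eq:H} or the practical performance of \eqref{eq:euler}.

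\end{document}
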